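# On the price of normalizing Jeffreys centroids of log-linear histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Histograms of word tuples are often constrained by a log-linear model, and the center of a cluster should then obey the same model. Without constraints, the Jeffreys centroid of *positive* histograms has a closed form, and the *frequency* centroid costs only one more scalar search. We ask what normalization costs inside a model given explicitly on $d$ bins. Assuming P ≠ NP, we first prove that the polynomial-time approximation threshold of the positive centroid is exactly $\kappa=1.0839\ldots$ We then prove that the threshold of the frequency centroid is $d^{1-o(1)}$. Last, we determine all graphical models in which the frequency centroid is always unique, and all those in which it can be approximated arbitrarily finely. Every lower bound holds for two equally weighted histograms.

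## 1 Introduction: Motivation and prior work

### 1.1 Motivation: From bags of words to structured histograms

A bag of words describes a document by one count per word. When pairs or triples of words are counted, the histogram is commonly given some structure: it may be a Markov chain, or an exponential tilt of a background histogram by chosen features. To run $k$-means on such descriptors, one needs cluster centers with the same structure.

We follow the notation of Nielsen [1]. Superscripts index bins, subscripts index histograms, $w_x=\sum_i x^i$, and $\tilde x=x/w_x$. A *frequency* histogram has $w_x=1$, and $\Delta_d$ is the open simplex of these. The Jeffreys divergence is
$$J(p,q)=\sum_{i=1}^d(p^i-q^i)\log\frac{p^i}{q^i}.$$
It satisfies $J(tp,tq)=tJ(p,q)$. On $\Delta_d$ it equals $\mathrm{KL}(p:q)+\mathrm{KL}(q:p)$, where $\mathrm{KL}(p:q)=\sum_i p^i\log(p^i/q^i)$. Merging bins cannot increase KL, so for every nonempty set $\Omega$ of bins
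$$\mathrm{KL}(p:q)\ge p(\Omega)\log\frac1{q(\Omega)}-\log2.\tag{1}$$

Let $\mathcal T\subseteq\mathbb R^d$ be a linear subspace containing $(1,\dots,1)$. The *log-linear model* through a positive histogram $h_1$ is
$$\mathcal M=\{x:\ x^i=h_1^i\exp(u^i),\ u\in\mathcal T\}.$$
The sets $\mathcal M\cap\Delta_d$ are exactly the exponential families on $d$ bins. Given $h_1,\dots,h_n\in\mathcal M$ and positive weights $\pi_j$ summing to one, put
$$L(x)=\sum_{j=1}^n\pi_jJ(h_j,x).$$
A *positive centroid* $c$ minimizes $L$ on $\mathcal M$. For frequency inputs, a *frequency centroid* $\tilde c$ minimizes $L$ on $\mathcal M\cap\Delta_d$. As in [1], $\tilde c$ need not be the normalization of $c$. Both minima exist because $L$ is coercive in $u$.

The input lists all bins, the weights and a basis of $\mathcal T$ as rationals, using $N$ bits in total. An algorithm returns a member of the model, either as a table or through a rational $u\in\mathcal T$, with normalization understood in the frequency case. Its *approximation factor* is the ratio of its loss to the minimum.

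### 1.2 Prior work and contributions

For $\mathcal T=\mathbb R^d$, Veldhuis [2] computed $\tilde c$ iteratively. Nielsen [1] expressed $c$ with the Lambert $W$ function, proved that normalizing $c$ loses at most a factor $1/w_c$, and obtained $\tilde c$ by bisection on one Lagrange multiplier. Normalization is thus computationally almost free for unstructured histograms. We ask whether it remains so in a model.

In an exponential family, the two sided KL centroids are easy to find: one is the normalized geometric mean, and the other solves a convex likelihood problem. The Jeffreys centroid is a symmetrized Bregman centroid. Nielsen and Nock [3, Lemma 3.1 and Theorem 3.4] state that such centroids are always unique and can be approximated by a dichotomic search. Our results show that this fails in general. The convexity argument given there adds two functions that are convex in different coordinate systems. More recent work proposes fast proxy centers, assessed experimentally [4], and interprets the centroid as a projection onto a curved set, noting that general curved projections need not be unique [5]. We know of no earlier hardness result for this problem, nor of an approximation factor valid for all models and data.

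Section 2 determines the approximation threshold of the positive centroid, and Section 3.1 that of the frequency centroid. Sections 3.2 and 3.3 prove the following classification for a fixed graph $G$, assuming P ≠ NP. Here $P_k$ and $C_k$ are the path and the cycle on $k$ vertices.

| Induced subgraphs of $G$ | Frequency centroids | Time to reach additive error $\epsilon$ |
|---|---|---|
| no $P_3$ | always unique | $\mathrm{poly}(N,\log\frac1\epsilon)$ |
| $P_3$, but neither $P_4$ nor $C_4$ | can be $2^{\Omega(d)}$ | $\mathrm{poly}(N,\frac1\epsilon)$, not $\mathrm{poly}(N,\log\frac1\epsilon)$ |
| $P_4$ or $C_4$ | can be $2^{\Omega(d)}$ | not $\mathrm{poly}(N,\frac1\epsilon)$ |

Section 4 discusses the scope of these results, and Section 5 concludes.

We borrow four ideas: convex envelopes of separable objectives [6], the encoding of two-prover games by polytopes [7], the encoding of subset sums by nonconvex separable programs [8], and the fact that phase separation minimizes interface size [9].

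## 2 Jeffreys positive centroid

With $\xi(u)=u(e^u-1)$, we have $J(h,x)=\sum_i h^i\,\xi(\log(x^i/h^i))$. The function $\xi$ is not convex, but it is close to a convex function. Define
$$\hat\xi(u)=\begin{cases}\xi(u)&u\ge-1,\\-u-1/e&u\le-1,\end{cases}\qquad
\kappa=\max_{r\ge1}\frac{r(1-e^{-r})}{r-1/e}=1.0839\ldots$$
The maximum occurs at the root $r\approx3.318$ of $e^r=er^2-r+1$.

**Theorem 1.** *For every fixed $\epsilon>0$, the positive centroid in any log-linear model can be approximated within a factor $\kappa+\epsilon$ in polynomial time.*

**Proof.** The function $ue^u$ has its minimum $-1/e$ at $u=-1$ and is convex to the right of that point. Hence $\hat\xi$ is convex, and $\hat\xi\le\xi\le\kappa\hat\xi$. Replacing $\xi$ by $\hat\xi$ in $L$ gives a function $\hat L$, convex in $u\in\mathcal T$, with
$$\hat L\le L\le\kappa\hat L.\tag{2}$$

It remains to minimize $\hat L$ with small relative error. If all inputs coincide, return $h_1$. Otherwise two of them have log-ratio at least $2^{-O(N)}$ in some bin, so $\hat L\ge2^{-O(N)}$ everywhere. Also, $L(x)\le L(h_1)$ implies $-2^{O(N)}\le u^i\le O(N)$ for all $i$. On this polytope $\hat L$ is $2^{O(N)}$-Lipschitz and can be evaluated to polynomially many bits in polynomial time. The ellipsoid method [10] therefore minimizes it to additive error $2^{-\mathrm{poly}(N)}$, which suffices. ∎

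To show that $\kappa$ is optimal we use *Label Cover*. An instance is a bipartite graph with edge set $E$ and a map $f_{ab}:\Sigma\to\Sigma$ for each edge $(a,b)$. A labeling of the vertices satisfies $(a,b)$ if $f_{ab}$ sends the label of $a$ to that of $b$. By [11, 12], for every $\delta>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies at most $\delta|E|$ edges.

**Theorem 2.** *For every $\epsilon>0$, approximating the positive centroid within $\kappa-\epsilon$ is NP-hard, even for two frequency histograms with equal weights.*

**Proof.** Fix rationals $r>1$ and $p\in(0,1)$, then $\delta$ and $\Sigma$. The model has real parameters $\theta,\sigma,\tau$ and a vector $z_a\in\mathbb R^\Sigma$ for each vertex $a$ on either side. Write $z_a(S)=\sum_{k\in S}z_a(k)$. Let $\mathcal F$ consist of the linear forms
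$$-z_a(k),\qquad\pm\big(z_a(\Sigma)-\tau\big),\qquad\pm\big(z_a(f_{ab}^{-1}(k))-z_b(k)\big)$$
over all vertices, edges and labels.

Take a large perfect square $K\ge|\mathcal F|^2$ of polynomial magnitude, and a power of two $\rho$ such that $\Lambda=\log(1/\rho)\in[K,K+1]$. For $(a,b)\in E$ and $S\subseteq\Sigma$, let $\mu(a,b,S)=p^{|S|}(1-p)^{|\Sigma|-|S|}/|E|$. The bins are as follows.

| Bin | $h_1$ | $h_2$ | $u=\log(x/h_1)$ |
|---|---|---|---|
| anchor | $K$ | $K$ | $\theta$ |
| first pin | $K^{-1/2}$ | $\rho K^{-1/2}$ | $\theta-\sigma$ |
| second pin | $\rho K^{-1/2}$ | $K^{-1/2}$ | $\theta+\sigma+K\tau$ |
| form $\ell\in\mathcal F$ | $K^{-2}$ | $K^{-2}$ | $\theta+K\ell(z,\tau)$ |
| test $(a,b,S)$ | $\mu(a,b,S)$ | $\mu(a,b,S)$ | $\theta-\tau-(r-1)z_b(S)/p$ |

The last column defines $\mathcal T$. Setting $\sigma=\Lambda$ and all other parameters to zero gives $h_2$, so $h_2\in\mathcal M$. The two inputs have equal mass, so normalizing them does not change approximation factors. Below, $o(1)$ refers to $K\to\infty$ and is uniform over instances.

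*Satisfiable case.* Take $\theta=0$, $\sigma=\log K$ and $\tau=(\Lambda-2\log K)/K=1-o(1)$. Let $z_a$ be $\tau$ times the indicator of the label of $a$ in a satisfying labeling.

The anchor costs nothing. Both pins have value $K^{-3/2}$ and cost $O(K^{-1/2}\log K)$. Each form has value $0$ or $-\tau$, so the form bins cost at most $|\mathcal F|/K=o(1)$. Since $\xi(-v)\le v$ for $v\ge0$, the total is at most
$$(1-p)\,\xi(-1)+p\,\xi\Big(-1-\frac{r-1}p\Big)+o(1)\le r-\frac{1-p}{e}+o(1).$$

*Unsatisfiable case.* Consider any $x$ with $L(x)\le r$. The anchor gives $\theta=o(1)$. The $h_1$ term of the first pin and the $h_2$ term of the second give
$$|\theta-\sigma|=O(\sqrt K),\qquad|\theta+\sigma+K\tau-\Lambda|=O(\sqrt K).$$
Hence $\tau=1+o(1)$. The form bins give $\ell(z,\tau)\le O(K^{-1}\log K)$ for all $\ell\in\mathcal F$.

Thus every $z_a$ is within $o(1)$ of a probability vector $\bar z_a$, and $f_{ab}$ maps $\bar z_a$ to $\bar z_b+o(1)$. Drawing labels independently from these vectors satisfies $(a,b)$ with probability $\|\bar z_b\|_2^2+o(1)$. The average of $\|\bar z_b\|_2^2$ over edges is therefore at most $\delta+o(1)$.

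Under $\mu$, the variable $\bar z_b(S)/p$ then has mean $1$ and variance at most $\delta/p+o(1)$. As $\xi$ is $2$-Lipschitz on $(-\infty,0]$, the test bins alone give
$$L(x)\ge r(1-e^{-r})-2(r-1)\sqrt{\delta/p}-o(1).$$
This bound also holds when $L(x)>r$. Choose $r$ near the maximizer defining $\kappa$, then $p$ small, then $\delta$ small, then $K$ large. The ratio between the two cases exceeds $\kappa-\epsilon$. ∎

## 3 Jeffreys frequency centroid

The inputs are now frequency histograms.

### 3.1 A guaranteed approximation and its optimality

We use the following form of [1, Lemma 2].

**Lemma 1.** *If $h\in\Delta_d$ and $x$ is positive, then*
$$J(h,x)=\mathrm{KL}(h:\tilde x)+w_x\mathrm{KL}(\tilde x:h)+(w_x-1)\log w_x.$$
*Consequently $L(\tilde x)\le\max(1,1/w_x)\,L(x)$.*

**Proof.** Expand $\sum_i(w_x\tilde x^i-h^i)\big(\log w_x+\log(\tilde x^i/h^i)\big)$. The three resulting terms are nonnegative. ∎

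**Theorem 3.** *The frequency centroid in any log-linear model can be approximated within a factor $1.09\,d$ in polynomial time.*

**Proof.** For each bin $i$, minimize $\hat L$ on $\mathcal M$ subject to $x^i\ge1/d$, a linear constraint on $u$. Normalize the solutions and return the best one.

When $i$ is a heaviest bin of $\tilde c$, the point $\tilde c$ is feasible. The corresponding solution has $w_x\ge1/d$, so Lemma 1 and (2) give
$$L(\tilde x)\le d\kappa\hat L(x)\le d\kappa L(\tilde c).$$
Numerical errors are handled as in Theorem 1 and absorbed by $\kappa<1.09$. ∎

For the lower bound we use Zuckerman's theorem [13]: for every $\epsilon>0$, it is NP-hard to approximate the independence number of an $m$-vertex graph within $m^{1-\epsilon}$.

**Theorem 4.** *For every $\epsilon>0$, approximating the frequency centroid within $d^{1-\epsilon}$ is NP-hard, even for two histograms with equal weights.*

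**Proof.** Let $(V,E)$ be a graph with $m$ vertices, $m$ large, and independence number $\alpha$. Put $R=m^3$. The model has an overall scale and positive parameters $t$ and $y_v$ for $v\in V$. Up to scale, its bin values are:

- $y_uy_v$ for each $(u,v)\in V^2$, called the *pair bins*;
- $t$ and $t^R$, called the first and second *gauge bins*;
- $t\,(y_v/2)^R$ for each $v\in V$;
- $t\,(m^2y_uy_v)^R$ for each $uv\in E$.

This is a log-linear model with $d\le2m^2$. Let $h_1$ and $h_2$ be its normalized members with all $y_v=m^{-3}$, and with $t=1$ and $t=2^{-R}$ respectively. Before normalization both have mass in $[m^{-4},3]$. The input has polynomial length. We claim that
$$L(\tilde c)=\Theta(R/\alpha^2).\tag{3}$$
Note that $R/\alpha^2\ge m$.

*Upper bound.* Define $x$ by $t^R=m^{-10}$, with $y_v=1$ on a maximum independent set and $y_v=m^{-3}$ elsewhere. Then $\frac12\le t\le1$ and $\alpha^2\le w_x\le2m^2$. In every bin $h_j^i/\tilde x^i\le m^{O(1)}$, so $\mathrm{KL}(h_j:\tilde x)=O(\log m)$.

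For the reverse divergence use $\mathrm{KL}(\tilde x:h_j)\le\sum_i\tilde x^i\log(1/h_j^i)$. The pair bins contribute $O(\log m)$. The first gauge bin contributes $O(R/\alpha^2)$. The remaining bins have total mass $O(m^{-10})$ and satisfy $\log(1/h_j^i)=O(R^2)$, so they contribute $o(1)$.

*Lower bound.* Take any parameters. If $t<\frac12$, the second gauge bin has mass at most $t^{R-1}\le2^{1-R}$ under $\tilde x$, and at least $\frac13$ under $h_1$. By (1), $\mathrm{KL}(h_1:\tilde x)=\Omega(R)$.

If $t\ge\frac12$, put
$$s=\max\Big\{1,\ \max_v\frac{y_v}2,\ \max_{uv\in E}m\sqrt{y_uy_v}\Big\}.$$
The set $\mathcal B$ of non-pair bins has unnormalized mass at least $s^2/2$. The vertices with $y_v>s/m$ form an independent set, so $\sum_vy_v\le2s\alpha+s\le3s\alpha$. The pair bins thus have mass at most $9s^2\alpha^2$, and $\tilde x(\mathcal B)\ge1/(19\alpha^2)$. Since $h_2(\mathcal B)\le2m^42^{-R}$, inequality (1) gives $\mathrm{KL}(\tilde x:h_2)=\Omega(R/\alpha^2)$.

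This proves (3). The loss of a $d^{1-\epsilon}$-approximation would therefore determine $\alpha$ within a factor $O(m^{1-\epsilon})$. ∎

### 3.2 Arbitrarily fine approximation in graphical models

Fix a graph $G$ with $\nu$ vertices. The input assigns a nonempty finite alphabet to each vertex, and the bins are the joint configurations. The *graphical model* consists of the positive tables that are products of factors on the cliques of $G$ [14]. An *$\epsilon$-solution* is a frequency table $q$ in the model with $L(q)\le L(\tilde c)+\epsilon$.

**Theorem 5.**

*(a) If $G$ has no induced $P_3$, the frequency centroid is unique, and an $\epsilon$-solution can be found in time $\mathrm{poly}(N,\log\frac1\epsilon)$.*

*(b) If $G$ has no induced $P_4$ or $C_4$, an $\epsilon$-solution can be found in time $\mathrm{poly}(N,\frac1\epsilon)$.*

**Proof.** Suppose $q\in\Delta_d$ satisfies $q\ge(1-\gamma)\tilde c$ in every bin, with $0<\gamma\le\frac12$. Then $\mathrm{KL}(h_j:q)\le\mathrm{KL}(h_j:\tilde c)+2\gamma$. Writing $q=(1-\gamma)\tilde c+\gamma q'$, convexity gives $\mathrm{KL}(q:h_j)\le\mathrm{KL}(\tilde c:h_j)+\gamma\max_i\log(1/h_j^i)$. Hence
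$$L(q)\le L(\tilde c)+O(\gamma N).\tag{4}$$

(a) The graph is a disjoint union of cliques, and $J$ is additive on product distributions. The problem splits into unstructured problems, each strictly convex [1]. By (4) we may restrict each of them to bins at least $\gamma/d$, with $\gamma=\Theta(\epsilon/N)$, and apply the ellipsoid method.

(b) By Wolk's theorem [15], there is a rooted forest on the vertices of $G$ in which two vertices are adjacent in $G$ exactly when one is an ancestor of the other. The frequency tables of the model are then the products, over vertices $v$, of arbitrary positive conditionals $q(a\mid\omega)$. Here $a$ is the letter of $v$ and $\omega$ is the configuration of its proper ancestors. Thus
$$L(q)=\sum_{v,\omega,a}\ \sum_j\pi_j\big(h_j(\omega,a)-q(\omega,a)\big)\log\frac{h_j(a\mid\omega)}{q(a\mid\omega)}.$$
Each summand depends only on the marginals $q(\omega)$ and $q(\omega,a)$. Their only constraints are positivity, $q(\emptyset)=1$, and $\sum_aq(\omega,a)=q(\omega)$ for each $(v,\omega)$.

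Restrict these marginals to multiples of $1/K$. Working upward from the leaves, compute for each $(v,\omega)$ and each value of $q(\omega)$ the least cost of the subtree at $v$. This is a knapsack recursion that distributes the mass among the letters of $v$ and adds the stored costs of its children. It finds the best grid point, up to negligible evaluation error, in time $\mathrm{poly}(N,K)$.

To see that a good grid point exists, mix each conditional of $\tilde c$ with the uniform distribution, giving the latter weight $\delta$. The resulting table is at least $(1-\delta)^\nu\tilde c$ and at least $\delta^\nu/d$. Take $K=\lceil d\delta^{-\nu-1}\rceil$ and round each entry up or down to the grid, preserving the sum. Every marginal changes by a factor in $[1-\delta,1+\delta]$. The member $q$ with these rounded marginals satisfies $q\ge(1-\delta)^{3\nu}\tilde c$. Now apply (4) with $\delta=\Theta(\epsilon/N)$. ∎

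### 3.3 Hardness in the remaining graphical models

The obstruction is that the loss of a block of bins can have two wells as a function of the block's mass. For a small rational $\eta>0$, let
$$p_1=\big(\tfrac45-\eta,\ \eta,\ \tfrac15\big),\qquad p_2=\big(\eta,\ \tfrac45-\eta,\ \tfrac15\big).$$
For $r\in\Delta_3$ put $A(r)=\frac12\sum_j\mathrm{KL}(p_j:r)$ and $B(r)=\frac12\sum_j\mathrm{KL}(r:p_j)$. By Lemma 1,
$$\Phi(s,r,r'):=\tfrac12\sum_jJ(p_j\otimes p_j,\ s\,r\otimes r')=(s-1)\log s+A(r)+sB(r)+A(r')+sB(r').$$
The function $A+sB$ has positive definite Hessian and tends to infinity at the boundary of $\Delta_3$. Call its unique minimizer $r(s)$ and its minimum $\psi(s)$. Set
$$\phi(s)=\min_{r,r'}\Phi(s,r,r')=(s-1)\log s+2\psi(s).$$

**Lemma 2.** *For sufficiently small $\eta$, there are numbers $0<s_-<1<s_+$ and an affine function $\ell(s)=\ell(1)+\lambda(s-1)$ such that $\phi\ge\ell$, with equality exactly at $s_\pm$, and $\phi''(s_\pm)>0$. The numbers $s_\pm$ and $\ell(1)$ can be computed to $k$ bits in time $\mathrm{poly}(k)$. The map $s\mapsto B(r(s))$ is injective, and hence so is $s\mapsto r(s)$.*

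**Proof.** By symmetry $r(s)=(t/2,t/2,1-t)$. With $\gamma=2\sqrt{\eta(4/5-\eta)}$, we have along this line
$$A=-\tfrac45\log t-\tfrac15\log(1-t)+\text{const},\qquad B=t\log\frac t\gamma+(1-t)\log\big(5(1-t)\big).$$
Put $D=\frac45-t$. The derivative $B'=\log\frac{t}{5\gamma(1-t)}$ vanishes at a point $t_0$, which is below $\frac25$ for small $\eta$. Stationarity reads
$$s=\frac{D}{t(1-t)B'},\qquad t_0<t<\tfrac45.$$
Implicit differentiation gives $dt/ds=-B'/(A''+sB'')<0$. Also $\psi'=B$, so $\psi''=-B'^2/(A''+sB'')<0$. This proves injectivity.

Substituting $A''=(D^2+\frac4{25})/(t^2(1-t)^2)$ and $B''=1/(t(1-t))$ yields
$$s^2\phi''(s)=1+s-\frac2Q,\qquad Q=1+\frac4{25D^2}+\frac1{DB'}.$$
Thus $\phi''\le0$ exactly when $(1+s)Q\le2$, and this forces $t<\frac25$.

On $(t_0,\frac25)$ the functions $D$ and $B'$ are positive and concave, so their reciprocals are log-convex. The function $D/(t(1-t))$ is also log-convex there, because $t<D$ implies $-D^{-2}+t^{-2}+(1-t)^{-2}>0$. Sums and products preserve log-convexity, so $(1+s)Q$ is log-convex in $t$. Consequently $I=\{s:\phi''(s)\le0\}$ is an interval, closed in $(0,\infty)$.

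Next let $M=\log(1/\gamma)\to\infty$. Then $B=Mt+O(1)$, and the constant in $A$ stays bounded. Hence $\psi(1/M)=O(1)$, while $\psi(s)=\frac45\log M+O(1)$ for $1\le s\le2$. It follows that
$$\tfrac12\big(\phi(1/M)+\phi(2-1/M)\big)=\tfrac{13}{10}\log M+O(1),\qquad\phi(1)=\tfrac85\log M+O(1).$$
For small $\eta$, therefore, $\phi$ lies strictly above its convex envelope at $1$. In particular $I$ has nonempty interior.

Let $\ell$ support the envelope at $1$. Since $\phi$ blows up at $0$ and is superlinear at infinity, $\ell$ touches $\phi$ on both sides of $1$. The analytic function $\phi-\ell\ge0$ is strictly concave on $I$, so no contact point lies in $I$. It is strictly convex on each of the two complementary intervals, so each holds at most one contact point. This gives $s_\pm$, with $\phi''(s_\pm)>0$.

Finally, $\phi'$ and $\phi-s\phi'$ each take equal values at $s_-$ and $s_+$. This system has Jacobian $(s_+-s_-)\phi''(s_-)\phi''(s_+)\ne0$ and is elementary in the corresponding variables $t_\pm$. Newton's method from a fixed, sufficiently close rational point computes its solution in polynomial time. ∎

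Fix such an $\eta$. Implicit constants below may depend on it. Put
$$r_\pm=r(s_\pm),\qquad F(s,r,r')=\Phi(s,r,r')-\ell(s),\qquad\tau=\frac{1-s_-}{s_+-s_-}.$$
The function $F$ is smooth and nonnegative, and has compact sublevel sets. It vanishes only at the two *phases* $(s_\pm,r_\pm,r_\pm)$. Its Hessian is positive definite there, since the $(r,r')$ block is positive definite and its Schur complement is $\phi''(s_\pm)$.

The next lemma converts the proportion $\tau$ into an exact balance condition. Fix a rational $\rho>0$ such that $4\rho$ is at most each nonzero number among $\tau$, $1-\tau$ and $|1-2\tau|$.

**Lemma 3.** *Let $b_1,\dots,b_m$ be positive integers with sufficiently large sum $b$. Call $S\subseteq\mathcal Y=\{1,\dots,m,+,-\}$ balanced if the $b_y$ with $y\in S\cap\{1,\dots,m\}$ sum to $b/2$. One can compute in polynomial time a positive rational distribution $\mu$ on $\mathcal Y$ such that:*

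1. *every balanced $S$ containing $+$ but not $-$ has $|\mu(S)-\tau|\le b^{-6}$;*
2. *every $S$ with $|\mu(S)-\tau|\le\rho/(2b)$ is balanced.*

**Proof.** Compute a rational $\tau'$ within $b^{-6}$ of $\tau$. Set $\mu_y=2\rho b_y/b$, $\mu_+=\tau'-\rho$ and $\mu_-=1-\tau'-\rho$. A set as in item 1 has mass $\tau'$.

In general $\mu(S)=o_S+\rho k/b$. Here $o_S\in\{\rho,\tau',1-\tau',1-\rho\}$ depends on $S\cap\{+,-\}$, and $k\in[-b,b]$ is an integer that vanishes exactly when $S$ is balanced. Under the hypothesis of item 2, the choice of $\rho$ leaves only $o_S=\tau'$, or $o_S=1-\tau'$ when $\tau=\frac12$. In both cases $|k|<1$. ∎

**Theorem 6.** *Suppose $G$ has an induced $P_3$. Two equally weighted histograms can then have $2^{\Omega(d)}$ frequency centroids. Unless P = NP, no algorithm finds an $\epsilon$-solution for all such pairs in time $\mathrm{poly}(N,\log\frac1\epsilon)$.*

**Proof.** Give one-letter alphabets to all vertices outside an induced path $X-Y-Z$. For a positive distribution $\mu$ on the letters of $Y$, take
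$$h_j(x,y,z)=\mu_y\,p_j(x)\,p_j(z).$$
The frequency tables of the model are $q=\mu_ys_y\,r_y(x)\,r'_y(z)$, with $r_y,r'_y\in\Delta_3$ and $\sum_y\mu_ys_y=1$. Therefore
$$L(q)=\ell(1)+\sum_y\mu_yF(s_y,r_y,r_y').$$

Given a set $S$, assign phase $+$ to its letters and phase $-$ to the others. The total mass is $1+(s_+-s_-)(\mu(S)-\tau)$. Rescaling to mass one shows that
$$L(\tilde c)\le\ell(1)+O\big((\mu(S)-\tau)^2\big).\tag{5}$$

Conversely, given $q$, let $S_q=\{y:s_y>1\}$. Put $s_y^*=s_+$ on $S_q$ and $s_y^*=s_-$ elsewhere. By Lemma 2 and superlinear growth, there is a constant $c_0>0$ with
$$F(s_y,r_y,r'_y)\ge c_0\,g(|s_y-s_y^*|),\qquad g(v)=\frac{v^2}{1+v}.$$
Moreover $\sum_y\mu_y|s_y-s_y^*|\ge(s_+-s_-)|\mu(S_q)-\tau|$. As $g$ is convex and increasing, Jensen's inequality gives
$$L(q)\ge\ell(1)+\Omega\big((\mu(S_q)-\tau)^2\big).\tag{6}$$

First let $\mu$ be uniform on $m$ letters, so that $d=9m$. By (5) and (6), every centroid has $|S_q|=\tau m+O(1)$. Permuting the letters produces at least $\binom m{|S_q|}=2^{\Omega(d)}$ centroids.

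Now take an instance of the NP-complete Partition problem [16], which asks whether a balanced set exists, and use $\mu$ from Lemma 3. Then $L(\tilde c)-\ell(1)$ is $O(b^{-12})$ if such a set exists and $\Omega(b^{-2})$ otherwise. An $\epsilon$-solution with $\epsilon=b^{-3}$ decides which case holds. ∎

A fourth variable lets us charge neighboring letters for having different phases. We use the NP-hardness of Minimum Bisection in cubic graphs [17]: given a 3-regular graph, split its vertices into two equal parts with the fewest crossing edges.

**Theorem 7.** *Suppose $G$ has an induced $P_4$ or $C_4$. Unless P = NP, no algorithm finds an $\epsilon$-solution in time $\mathrm{poly}(N,\frac1\epsilon)$, even for two equally weighted histograms.*

**Proof.** Using one-letter alphabets, assume that $G$ is the path $X-Y-Z-U$, with the additional edge $UX$ in the $C_4$ case. Let $(V,E)$ be a cubic graph on $m$ vertices, $m$ large. Apply Lemma 3 with all $b_y=1$, and put $\beta=m^{-6}$. We first allow empty bins and work on the common support $\Omega$ of the two inputs.

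*Step 1: the tables.* Write $[3]=\{1,2,3\}$. The alphabets of $X,Y,Z$ are $[3]$, $V\cup\{+,-\}$ and $[3]\cup E$. The alphabet of $U$ is $\{0\}\cup[3]$ for $P_4$ and $\{0\}\cup E$ for $C_4$. The main bins are
$$h_j(x,y,z,0)=\mu_y\,p_j(x)\,p_j(z),\qquad z\in[3].$$
For each $e\in E$ and each endpoint $y$ of $e$, add the side block
$$h_j(x,y,e,u)=\beta p_j(x)p_j(u),\ u\in[3]\quad(P_4),\qquad\text{or}\qquad h_j(x,y,e,e)=\beta p_j(x)\quad(C_4).$$
All other bins are empty. Each input has the form $p_j(x)f_j(y,z)f'_j(z,u)$, with factors in $[0,1]$, and has mass $1+3m\beta$. By homogeneity we may work with tables of this mass.

The restrictions to $\Omega$ of members of the model are exactly the tables with main blocks $\mu_ys_y\,r_y\otimes r'_y$ and side blocks $\beta\sigma_{ye}\,r_y*k_e$. Here $s_y,\sigma_{ye}>0$ and $r_y,r_y',k_e\in\Delta_3$ are arbitrary. For $P_4$, the vector $k_e$ comes from the $ZU$ factor, and $r*k=r\otimes k$. For $C_4$, it comes from the ratio of the $UX$ factor at $U=e$ and $U=0$, and $r*k$ is the normalized entrywise product.

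Let $\Psi(\sigma,r,k)$ be the loss of a side block divided by $\beta$, minus $\lambda(\sigma-1)$. Explicitly,
$$\Psi(\sigma,r,k)+\lambda(\sigma-1)=\begin{cases}\Phi(\sigma,r,k)&(P_4),\\(\sigma-1)\log\sigma+A(r*k)+\sigma B(r*k)&(C_4).\end{cases}$$
In both cases $\Psi\ge\sigma-O(1)$. The mass constraint is $\sum_y\mu_y(s_y-1)+\beta\sum_{e}\sum_{y\in e}(\sigma_{ye}-1)=0$, so
$$L=\ell(1)+\sum_y\mu_yF(s_y,r_y,r'_y)+\beta\sum_e\sum_{y\in e}\Psi(\sigma_{ye},r_y,k_e).\tag{7}$$

*Step 2: the cost of an edge.* Define
$$\chi(r,\bar r)=\min_{\sigma,\bar\sigma,k}\ \big[\Psi(\sigma,r,k)+\Psi(\bar\sigma,\bar r,k)\big].$$
The bracket is smooth and coercive in $(\sigma,\bar\sigma,k)$, locally uniformly in $(r,\bar r)$. Thus the minimum is attained and $\chi$ is locally Lipschitz.

Put $\bar\chi=\frac12\big(\chi(r_-,r_-)+\chi(r_+,r_+)\big)$. We claim that $\chi_0=\chi(r_-,r_+)-\bar\chi$ is positive. Since $\chi(r,r)=2\min_{\sigma,k}\Psi(\sigma,r,k)$, we have $\chi_0\ge0$. Equality would require minimizers $(\sigma_-,k)$ for $r_-$ and $(\sigma_+,k)$ for $r_+$ with the same $k$.

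- For $P_4$, optimality in $k$ gives $r(\sigma_-)=k=r(\sigma_+)$, so $\sigma_-=\sigma_+$. Optimality in $\sigma$ then gives $B(r_-)=B(r_+)$.
- For $C_4$, $\Psi$ is a strictly convex function of $\sigma\,r*k$, which ranges over all positive vectors for each fixed $r$. Hence $r_-*k=r_+*k$, and so $r_-=r_+$.

Both conclusions contradict Lemma 2, which proves the claim.

Assign the two phases to the two sides of a bisection $S$. Because the graph is cubic, the sides contain equally many edges. The sum of $\chi$ over all edges is therefore $|E|\bar\chi+\chi_0\,\mathrm{cut}(S)$. Put $L_0=\ell(1)+\beta|E|\bar\chi$.

*Step 3: tables and bisections.* Given a bisection $S$, use its phases, give the letters $\pm$ the phases $\pm$, and choose the side blocks attaining $\chi$. Multiplying all $s_y$ by $1+O(m\beta)$ restores the mass constraint at cost $O(m^2\beta^2)$ in (7). This gives a table with
$$L\le L_0+\beta\big(\chi_0\,\mathrm{cut}(S)+o(1)\big).\tag{8}$$

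Conversely, suppose a table has $L\le\ell(1)+O(m\beta)$. By (7), $\sum_y\mu_yF=O(m\beta)$ and $\sum\sigma_{ye}=O(m)$. Since $\mu_y=\Omega(1/m)$, each $(s_y,r_y,r'_y)$ lies within $O(m\sqrt\beta)=O(m^{-2})$ of a phase. The mass constraint then shows that the set $S$ of letters near phase $+$ has $|\mu(S)-\tau|=O(m^{-2})$. By Lemma 3, $S\cap V$ is a bisection. Using $F\ge0$ and the Lipschitz bound on each of the $3m/2$ edges, we get
$$L\ge L_0+\beta\big(\chi_0\,\mathrm{cut}(S\cap V)-O(1/m)\big).\tag{9}$$

*Step 4: filling the empty bins.* Normalize all tables, which divides the losses in (8) and (9) by $1+3m\beta$. Replace every zero of $f_j$ and $f'_j$ by $\zeta=2^{-m^8}$ and renormalize. We obtain positive inputs $h'_j$ in the model, of polynomial length, with loss function $L'$. Their mass outside $\Omega$ is $O(d\zeta)$, and conditioning them on $\Omega$ gives back $h_j$.

The table in (8) equals $h_1$ times factors on the edges of $G$ that are bounded above and below by positive constants. Extend these factors by $1$, apply them to $h'_1$, and normalize. The loss changes by $2^{-\Omega(m^8)}$. Hence (8) remains an upper bound for the new optimum.

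Let $q$ be an $m^{-8}$-solution for the new inputs. Its loss is $O(1)$, so (1) gives $q(\Omega^c)=O(m^{-8})$. Let $q_\Omega$ be $q$ conditioned on $\Omega$. The chain rule gives
$$\mathrm{KL}(q:h_j')\ge q(\Omega)\,\mathrm{KL}(q_\Omega:h_j),\qquad\mathrm{KL}(h_j':q)\ge h'_j(\Omega)\,\mathrm{KL}(h_j:q_\Omega).$$
Thus $L(q_\Omega)\le L'(q)+O(m^{-8})$, and $m^{-8}=o(\beta)$. Compare (9) for $q_\Omega$ with (8) for a minimum bisection. As cut sizes are integers, the bisection read from $q_\Omega$ is minimum. ∎

## 4 Discussion

The instances of Theorem 6 show where the bisection search of [1] breaks down. Without normalization, they split into identical scalar problems $\min_s\phi(s)$. With a Lagrange multiplier they still split, into problems $\min_s(\phi(s)-\lambda's)$. As $\lambda'$ crosses $\lambda$, the total mass of the minimizer jumps from $s_-$ to $s_+$, passing over $1$. Reaching mass one requires choosing which letters change phase, and that choice encodes Partition.

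For $k$-means, these results mean that the relocation step can be NP-hard for a cluster of two points, although both sided KL centroids remain easy. Variational $k$-means, which [1] suggests and which asks only for an improved center, is not ruled out.

Our lower bounds are worst-case statements. Theorems 2, 4 and 7 use exponentially small bins, and Theorems 2 and 4 use specially designed features. We have not determined the best relative approximation factor for a fixed graph containing an induced $P_4$ or $C_4$.

## 5 Conclusion

We established three results for Jeffreys centroids of structured histograms, assuming P ≠ NP: (1) the positive centroid has approximation threshold $\kappa=1.0839\ldots$, reached by one convex program; (2) requiring the bins to sum to one raises the threshold to $d^{1-o(1)}$; and (3) in graphical models, the induced subgraphs $P_3$, $P_4$ and $C_4$ decide whether the frequency centroid is always unique and how finely it can be computed.

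## References

1. F. Nielsen. On the symmetrical Kullback-Leibler Jeffreys centroids. arXiv:1303.7286, 2013.
2. R. Veldhuis. The centroid of the symmetrical Kullback-Leibler distance. *IEEE Signal Processing Letters* 9, 2002.
3. F. Nielsen and R. Nock. On the centroids of symmetrized Bregman divergences. arXiv:0711.3242, 2007.
4. F. Nielsen. Fast proxy centers for Jeffreys centroids: The Jeffreys-Fisher-Rao and the inductive Gauss-Bregman centers. arXiv:2410.14326, 2024.
5. F. Nielsen. Curved representational Bregman divergences and their applications. arXiv:2504.05654, 2025.
6. J. Falk and R. Soland. An algorithm for separable nonconvex programming problems. *Management Science* 15, 1969.
7. M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Mathematical Programming* 69, 1995.
8. S. Sahni. Computationally related problems. *SIAM Journal on Computing* 3, 1974.
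9. L. Modica. The gradient theory of phase transitions and the minimal interface criterion. *Archive for Rational Mechanics and Analysis* 98, 1987.
10. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
11. S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45, 1998.
12. R. Raz. A parallel repetition theorem. *SIAM Journal on Computing* 27, 1998.
13. D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3, 2007.
14. S. Lauritzen. *Graphical Models*. Oxford University Press, 1996.
15. E. Wolk. A note on "The comparability graph of a tree". *Proceedings of the AMS* 16, 1965.
16. R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972.
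17. T. Bui, S. Chaudhuri, F. Leighton and M. Sipser. Graph bisection algorithms with good average case behavior. *Combinatorica* 7, 1987.
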